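# Category Proliferation in Projective Adaptive Resonance Theory: The Worst-Case Cost of Stable Subspace Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A projective adaptive resonance theory (PART) network sorts a stream of $m$-dimensional patterns into categories, each concentrated on at least $\rho$ dimensions that are not known in advance. We ask how many categories are needed, in the worst case, when $k$ would suffice in hindsight. The learner is deterministic and has unlimited computing time, but it must label each pattern on arrival, never relabel, and keep every category within the vigilance limits. Trying every subspace on a fixed grid uses at most $Wk$ categories, where $W=2^\rho\binom m\rho$. We prove that, for large $k$, no learning rule improves on this by more than an absolute constant factor if $\rho^2\log_2 2m\le m$, or by more than a factor $O(\log 2W)$ for any $\rho$. We also find the dependence on $k$. Once $\log k$ exceeds a constant times $(\rho\log 2m)^3$, the answer is $2^\rho k\min\{\binom m\rho,\,m\log k\}$, up to factors polynomial in $\rho\log 2m$. For categorical data the same results hold without the factor $2^\rho$.**

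***Index Terms*—Adaptive resonance theory, category proliferation, competitive analysis, projected clustering, stable learning.**

## I. Introduction

Clusters in high dimensional data are often visible on only a few dimensions, and these dimensions change from one cluster to the next. CLIQUE [2], PROCLUS [1] and the Monte Carlo method of [20] search for such projected clusters in a stored data set. Adaptive resonance theory (ART) [8] sets a harder goal: to learn in real time from an arbitrary sequence of inputs without destroying what has been learned. The known danger is *category proliferation*, in which a network protects its old categories by creating far too many new ones [18], [9].

Cao and Wu [6] brought the two subjects together in PART. Their motivation was that there are too many subspaces to try them all, so each category should discover its own. In [7] they proved that, for step signal functions, the differential equations of PART carry out the intended computation during a learning trial. They showed that the dimension set of a category can only shrink, and noted that this helps to stabilize learning on arbitrary sequences. They closed by asking about the effect of letting the top-down weights track the input or, alternatively, a matched pattern. Behind these questions lies a more basic one. *Can any stable learning rule avoid paying for all the subspaces?*

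The closest earlier results concern clustering in the full space. Charikar *et al.* [11] introduced the online covering of points by clusters of fixed size. Chan and Zarrabi-Zadeh [10] introduced online unit clustering, which is the case $\rho=m$ of our problem. For that case Ehmsen and Larsen [14] obtained the competitive ratio $\frac56 2^m$, and Dumitrescu and Tóth [13] proved the lower bound $\Omega(m)$. The latter authors also proved that the deterministic ratio is exactly $2^m$ if clusters cannot move. In none of these problems is there a subspace to choose.

A second source is the online set cover problem of Alon *et al.* [3]. A categorical input lies in $\binom m\rho$ candidate clusters, one for each subspace, and our upper bounds come from this observation. It is well known that a deterministic algorithm for general set systems can be forced to buy every set containing a given element. That argument replaces the sets one at a time. It is not available here, because the $m$ entries of an input determine all its $\binom m\rho$ candidates at once. Indeed, its conclusion is false for projected clustering when $k$ is moderate and $\binom m\rho$ is large. We know of no earlier lower bound that grows with the number of subspaces faster than linearly in $m$.

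This paper answers the question above for deterministic learners and worst-case streams. In outline, the results are as follows.

a) When the number $k$ of clusters is large, trying all subspaces is optimal. This holds up to an absolute constant if $\rho^2\log_2 2m\le m$, and up to a logarithmic factor in general.

b) For smaller $k$, down to the limit stated in the abstract, the number of subspaces is replaced by $m\log k$. This is optimal up to factors polynomial in $\rho\log 2m$.

c) Analog inputs cost a further factor $2^\rho$, which multiplies the cost of finding the subspaces.

The main tool is a lemma showing that a sparse random family of candidate clusters behaves almost as if its members could be combined freely.

Section II gives the model. Section III states the results, and Section IV proves them. Section V compares them with the PART algorithm and lists what remains open.

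## II. Model of Stable Projective Learning

Fix integers $1\le\rho\le m$ and a distance parameter $\sigma>0$. A *subspace* is a set $D\subseteq\{1,\dots,m\}$ with $|D|=\rho$, and $x_D$ is the restriction of a pattern $x$ to $D$. We consider two types of input.

*Analog inputs* lie in $\mathbb R^m$. A set of them is a *projected cluster* if there are a subspace $D$ and $z\in\mathbb R^D$ such that every member $x$ satisfies
$$|x_i-z_i|\le\sigma,\qquad i\in D. \tag{1}$$
This is the similarity test of PART, with vigilance $\rho$.

*Categorical inputs* lie in $\mathbb Z^m$, where the integers serve as symbols. A *template* is a pair $(D,z)$ with $z\in\mathbb Z^D$, and $x$ *matches* it if $x_D=z$. A set of inputs is a projected cluster if all its members match one template.

A *stream* is a finite sequence of inputs. Its *optimum* is the least number of projected clusters that cover it. A *stable learner* is any procedure satisfying the following assumptions.

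**(H1).** Each input is placed in an old or a new category when it arrives. The choice is a deterministic function of the inputs seen so far.

**(H2).** An input is never moved, and categories are never merged.

**(H3).** At all times every category is a projected cluster.

There is no restriction on memory or computing time. The subspace and center that witness (H3) may change at every step. Thus the model includes every choice function, every search order and every rule for the top-down weights that preserves (H3). One example is a single pass of PART with learning rate zero. Another is the matched-pattern rule that stores, on each active dimension, the interval spanned by the members of a category.

Let $N(k)$ be the least number such that some stable learner uses at most $N(k)$ categories on every stream with optimum at most $k$. The learner may depend on $k$. We write
$$M=\binom m\rho,\qquad A=\begin{cases}2^\rho&\text{for analog inputs}\\ 1&\text{for categorical inputs,}\end{cases}$$
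$$W=AM,\qquad \ell=\rho\log 2m. \tag{2}$$
Here and below $\log$ has base 2. Each of $\rho$, $\log m$ and $\log W$ is at most $\ell$. The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants.

## III. Main Results

We begin with the learner that gives our second upper bound. It is the reweighting and rounding method of Alon *et al.* [3], with a relabeling of symbols to deal with the infinite input space.

**Lemma 3.1:** There is a stable learner for categorical inputs, independent of $k$, that uses at most
$$3T\min\{M,\lceil 2m\ln 2T\rceil\},\qquad T=k\,(1+\log(M+1)),$$
categories on every stream with optimum at most $k$.

*Proof:* The learner keeps a list of templates and assigns each input to the first one that it matches. If there is none, we speak of a *mismatch*, and some templates matched by the input are appended to the list. Clearly (H1)–(H3) hold.

Phase $j=1,2,\dots$ lasts for $b=2^j$ mismatches. In each dimension, number the symbols in order of their first appearance in a mismatched input of the phase. Every mismatched input is thereby coded as an element of $U=\{1,\dots,b\}^m$.

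Each coded template has a weight, which is zero at the start of the phase. For $y\in U$, let $w(y)$ be the total weight of the $M$ templates that $y$ matches. Put
$$\Psi=\sum_y |U|^{w(y)},$$
where the sum is over those $y\in U$ that match no template selected in this phase. Initially $\Psi=|U|$, and we shall keep $\Psi\le|U|$.

Suppose a mismatch has code $y$. Then $y$ contributes to $\Psi$, so $w(y)\le1$. Replace the weight $w$ of each template matched by $y$ with $2w+1/M$. The increments sum to at most 2.

Consider $s=\lceil2\ln|U|\rceil$ independent draws from these templates, with probabilities proportional to the increments. If $w(y')$ has increased by $d$, each draw is matched by $y'$ with probability at least $d/2$. After the drawn templates are selected, the contribution of $y'$ has therefore been multiplied, in expectation, by at most
$$|U|^d(1-d/2)^s\le1 .$$
Hence some outcome does not increase $\Psi$. The learner selects the first such outcome and appends its templates, at most $\min\{M,s\}$ in number, to the list.

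Every mismatch updates one of the at most $k$ templates of an optimal cover. Just before its $u$th update in a phase, such a template has weight $(2^{u-1}-1)/M\le1$. So $u\le1+\log(M+1)$, and a phase contains at most $T$ mismatches. Every completed phase thus has $b\le T$. There are at most $3T$ mismatches altogether, and always $b\le2T$. This proves Lemma 3.1.

Our main theorem shows that this learner and exhaustive search are nearly the best possible.

**Theorem 3.2:** For all $1\le\rho\le m$ and both types of input, the following results hold.

i) For every $k\ge1$,
$$N(k)\le Wk\quad\text{and}\quad N(k)\le C\ell\,Ak\min\{M,\ m(\ell+\log k)\}. \tag{3}$$
Each bound is achieved by a learner that is not told $k$ and never changes a template.

ii) There is $k_0=k_0(m,\rho)$ such that, for all $k\ge k_0$,
$$N(k)\ge\frac{c\,Wk}{1+(\rho/m)\log W}. \tag{4}$$

iii) If $\log k\ge C\ell^3$, then
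$$N(k)\ge c\,\ell^{-6}Ak\min\{M,\ m\log k\}. \tag{5}$$

The proof is given in Section IV.

**Remark 3.3:** Parts (i) and (iii) describe a transition. Fix $\rho\ge2$, let $m$ grow, and ignore powers of $\log m$. In the range of (iii), the number of categories needed per cluster is $m\log k$ until $\log k$ reaches $m^{\rho-1}$, and it is $m^\rho$ from then on. So the aim of not paying for all subspaces can be met on arbitrary streams, but only while the number of clusters is below this threshold.

The *competitive ratio* of a learner is the supremum, over all streams, of its number of categories divided by the optimum.

**Corollary 3.4:** The best competitive ratio $\Gamma$ of a stable learner satisfies $cW/\log 2W\le\Gamma\le W$. If $\rho^2\log2m\le m$, then, with absolute implied constants,
$$\Gamma=\Theta\Big(2^\rho\binom m\rho\Big)\ \text{ for analog inputs},\qquad \Gamma=\Theta\Big(\binom m\rho\Big)\ \text{ for categorical inputs}.$$

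*Proof:* The upper bound follows from (i), and $\Gamma\ge N(k)/k$ for every $k$. The denominator in (4) is at most $\log 2W$. It is at most 2 when $\rho\ell\le m$. This proves the corollary.

**Remark 3.5:** The lower bounds allow every way of moving the top-down weights that preserves (H3), whereas the upper bounds use frozen weights. For $\rho^2\log 2m\le m$, no such tracking rule can therefore improve the competitive ratio by more than a constant factor. Nor can the factor $M$ be avoided by giving the learner a larger distance parameter $\sigma'$. If symbols are placed more than $2\sigma'$ apart, the categorical lower bounds apply unchanged.

## IV. Proof of Main Theorem

We first describe the idea behind (ii). We color a sparse random family of templates with about $M/2$ colors. Each color is a candidate for the optimal cover. We then look for an input that avoids every template to which the learner is committed, and yet matches templates of almost all the colors on which the learner has spent little. The learner must keep opening categories until it has paid for a constant fraction of all the colors, while a few colors suffice to cover nearly the whole stream.

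The difficulty is to show that such an input exists whatever the learner has done. If each color were dense in every subspace, a random input would serve. We therefore form a weighted count of inputs and replace the sparse color classes by dense sets, one at a time, without increasing the count. For this to work, the random coloring must be well distributed with respect to every function that can arise during the replacement. We show that all these functions have short approximate descriptions, so that a union bound applies.

Replacement by dense sets is in the spirit of the transference principle of Conlon and Gowers [12], and the short descriptions are related to hypergraph containers [4], [21]. The resulting obstruction resembles lower bounds for $\varepsilon$-nets [19], [5]. We use none of these theorems. What is particular to our argument is the use of blank entries. It makes the logarithm of the alphabet size depend on the number of subspaces through one dimension, rather than on $M$, and this yields the factor $m$ in (5).

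Let $\Sigma=\{0,\dots,qL-1\}$ be divided into $q$ *runs* of $L$ consecutive integers. Each subspace carries
$$n=(qL)^\rho$$
templates with entries in $\Sigma$. They fall into $q^\rho$ *boxes*, a box being a product of $\rho$ runs. A *partial pattern* is an element of $(\Sigma\cup\{*\})^m$. The *blank* $*$ agrees with nothing, not even another blank. Put
$$\Delta=\binom{m-1}{\rho-1}=\frac{\rho M}{m},\qquad R=\lceil M/2\rceil,\qquad \varepsilon=8^{-m/\rho}.$$

A *coloring* gives some of the boxes one of the colors $1,\dots,R$. A template has the color of its box. A partial pattern *sees* a color if it matches a template of that color. Given a set $B$ of templates, call a color *open* if at most $2^{-23}n/R$ members of $B$ have that color.

**Lemma 4.1:** Let $1\le L\le2\rho+1$, $0<\tau\le1/8$ and $\log q\ge C_0\rho\Delta\ell/\tau$. There is a coloring with at most $2q^\rho/R$ boxes of each color that has the following property.

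Let $B$ be any set of at most $2^{-25}n$ templates, and let $Y$ be any set of at most $n$ partial patterns. Then at least $3R/4$ colors are open, and there is a partial pattern $x$ such that

a) $x$ matches no template in $B$;

b) $x$ agrees with each member of $Y$ in at most $\rho$ dimensions;

c) $x$ sees all the open colors, with at most $(\tau+2\varepsilon)R$ exceptions.

*Proof:* The number of colors that are not open is at most $2^{23}R|B|/n\le R/4$. For the rest, set
$$\delta=2^{-10},\qquad p=\frac1{RM},\qquad \nu=\frac{\delta p}{12},\qquad \lambda=\Big(\frac{88}{\nu}\Big)^{1/\tau},$$
$$\eta=\Big(\frac{\delta}{144M^4L^\rho}\Big)^2,\qquad \kappa=\frac{m(1+\lambda R)^\Delta}{qL}.$$
We have $\log\lambda=O(\ell/\tau)$ and $\log(1/\eta)=O(\ell)$. If $C_0$ is large enough, it follows that $q\ge2^{25}\rho$ and
$$m\kappa\eta^{-\Delta}\le\frac{\delta p}{192},\qquad n(m\kappa)^{\rho+1}\le\frac12, \tag{6}$$
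$$MR\,e^{-\delta pq^\rho/16}+R\,e^{-q^\rho/(3R)}<1. \tag{7}$$

*Step 1) The weighted count.* Give a partial pattern $x$ with $j$ blanks the mass
$$\pi(x)=m^{-j}(qL)^{-(m-j)}.$$
The total mass is $(1+1/m)^m\le e$. On patterns without blanks, $\pi$ is the uniform probability distribution.

A *pairing* is a set of pairs $(D,\gamma)$, each consisting of a subspace and a color, in which no subspace and no color is repeated. The empty pairing is allowed. Let $h=(h_{D,\gamma})$ be any family of functions $h_{D,\gamma}:\Sigma^D\to\{0,\nu,1\}$, and put $h_{D,\gamma}(x_D)=0$ if $x_D$ contains a blank. Define
$$\omega(x)=\mathbf 1[x\text{ matches no member of }B]\ \sum_{\mu}\ \prod_{(D,\gamma)\in\mu}\lambda h_{D,\gamma}(x_D), \tag{8}$$
where $\mu$ runs over all pairings. Let $Z(h)=\sum_x\pi(x)\omega(x)$.

For a fixed pair $(D,\gamma)$, define $\omega'$ as in (8) with two changes. Members of $B$ in the subspace $D$ are ignored, and $\mu$ may use neither $D$ nor $\gamma$. Then
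$$Z(h)=Z'+\lambda\sum_{z:\,(D,z)\notin B}h_{D,\gamma}(z)\varphi(z),\qquad \varphi(z)=\sum_{x:\,x_D=z}\pi(x)\omega'(x), \tag{9}$$
where neither $Z'$ nor $\varphi$ depends on $h_{D,\gamma}$.

Suppose $x^*$ is obtained by blanking one entry of $x$. Then $x^*$ matches no new template, and $\pi(x^*)=\pi(x)qL/m$. The entry lies in $\Delta$ subspaces, each of which a pairing either omits or pairs with one of $R$ colors. Consequently
$$\pi(x)\omega(x)\le\kappa\,\pi(x^*)\omega(x^*),$$
and the same holds for $\omega'$. Blanking a set $J$ of dimensions is injective on the patterns with prescribed entries in $J$. Hence
$$P(x_J=u)\le\kappa^{|J|}\qquad\text{for all }u\in\Sigma^J \tag{10}$$
when $P$ is the probability distribution proportional to $\pi\omega$. If $\varphi(z)>0$ and $J\cap D=\emptyset$, then (10) also holds for the distribution $P_z$ proportional to $\pi\omega'$ on $\{x:x_D=z\}$.

*Step 2) Short descriptions of $\varphi$.* Let $S$ contain each template outside the subspace $D$ independently with probability $\eta$. Let $E(x)$ be the set of templates outside the subspace $D$ that $x$ matches, and put
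$$\tilde\varphi(z)=\sum_{x:\,x_D=z}\pi(x)\omega'(x)\,\eta^{-|E(x)|}\,\mathbf 1[E(x)\subseteq S]. \tag{11}$$
Then $\mathbb E\tilde\varphi(z)=\varphi(z)$. If $\varphi(z)=0$, then $\tilde\varphi(z)=0$.

If $\varphi(z)>0$, draw $x,x'$ independently from $P_z$. Let $J$ be the set of dimensions outside $D$ in which they agree. The subspace of every template in $E(x)\cap E(x')$ meets $J$, so there are at most $\Delta|J|$ such templates. By (10),
$$\frac{\mathbb E\tilde\varphi(z)^2}{\varphi(z)^2}=\mathbb E\,\eta^{-|E(x)\cap E(x')|}\le\sum_{J_0}(\kappa\eta^{-\Delta})^{|J_0|}\le(1+\kappa\eta^{-\Delta})^m\le1+2m\kappa\eta^{-\Delta},$$
where $J_0$ runs over the possible values of $J$. Let
$$X=\{z:|\tilde\varphi(z)-\varphi(z)|>\varphi(z)/2\}.$$
By Chebyshev's inequality and (6), each $z$ lies in $X$ with probability at most $\delta p/24$. Two applications of Markov's inequality give a set $S$ for which
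$$|S|\le3\eta Mn,\qquad |X|\le\delta pn/8. \tag{12}$$

Let the *label* of a template record whether it lies in $B$, together with the $R$ values that $h$ takes on it. There are $2\cdot3^R$ possible labels. The value $\omega'(x)$ depends only on the labels of the templates in $E(x)$. Thus $\tilde\varphi$ is determined by $D$, $\gamma$, $S$ and the labels on $S$.

The *top set* of $\tilde\varphi$ consists of the $\lceil\delta n\rceil$ elements of $\Sigma^D$ on which $\tilde\varphi$ is largest, with ties broken lexicographically. Let $\mathcal H_{D,\gamma}$ be the family of top sets obtained from (11) by taking all sets $S$ with $|S|\le3\eta Mn$ and all labelings of them. This family is defined without reference to any coloring, or to any particular $B$ or $h$. Using $\eta\ln(1/\eta)\le\sqrt\eta$, we obtain
$$\ln|\mathcal H_{D,\gamma}|\le3\eta Mn\ln\frac{2\cdot3^Re}{3\eta}\le9M^2n\sqrt\eta\le\frac{\delta pq^\rho}{16}. \tag{13}$$

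*Step 3) The coloring.* Color the boxes independently. Each box receives each color with probability $p$, and is left uncolored with probability $1-Rp$. Let $F_{D,\gamma}$ be the set of $z$ for which $(D,z)$ has color $\gamma$.

For $H\in\mathcal H_{D,\gamma}$, the quantity $|F_{D,\gamma}\cap H|/L^\rho$ is a sum of independent variables in $[0,1]$, with mean at least $\delta pq^\rho$. By Chernoff's bound it is below half its mean with probability at most $e^{-\delta pq^\rho/8}$. The number of boxes of a given color has mean $q^\rho/R$, and exceeds twice that with probability at most $e^{-q^\rho/(3R)}$. By (7) and (13), we can fix a coloring with at most $2q^\rho/R$ boxes of each color such that
$$|F_{D,\gamma}\cap H|\ge\delta pn/2\qquad\text{for all }D,\ \gamma\text{ and }H\in\mathcal H_{D,\gamma}. \tag{14}$$

*Step 4) Replacement by dense sets.* Now let $B$ and $Y$ be given. Call $(D,\gamma)$ *available* if $\gamma$ is open and $B$ contains at most $\delta pn/8$ templates of color $\gamma$ in the subspace $D$. Since $2^{-23}=\delta^2/8$, an open color is unavailable in at most $\delta M$ subspaces.

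Let $h^0_{D,\gamma}$ be the indicator function of $F_{D,\gamma}$ if $(D,\gamma)$ is available, and zero otherwise. Starting from $h^0$, we treat the available pairs one after another.

When the turn of $(D,\gamma)$ comes, form $\varphi$ from the current family $h$ and choose $S$ satisfying (12). Let $H$ be the top set of $\tilde\varphi$, and put
$$G_{D,\gamma}=\Sigma^D\setminus(H\cup X).$$
Then $|G_{D,\gamma}|\ge(1-2\delta)n$. By (12) and (14), at least $\delta pn/4$ elements $z$ of $F_{D,\gamma}\cap H$ satisfy $z\notin X$ and $(D,z)\notin B$. For each such $z$ and each $z'\in G_{D,\gamma}$,
$$\varphi(z)\ge\tfrac23\tilde\varphi(z)\ge\tfrac23\tilde\varphi(z')\ge\tfrac13\varphi(z').$$
It follows that
$$\sum_{z\in F_{D,\gamma},\ (D,z)\notin B}\varphi(z)\ \ge\ \frac{\delta pn}{12}\max_{G_{D,\gamma}}\varphi\ \ge\ \nu\sum_{z'\in G_{D,\gamma}}\varphi(z').$$
By (9), replacing $h_{D,\gamma}$ with $\nu\mathbf 1_{G_{D,\gamma}}$ does not increase $Z$.

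Put $G_{D,\gamma}=\emptyset$ for unavailable pairs. After all replacements we have the family $h^1_{D,\gamma}=\nu\mathbf 1_{G_{D,\gamma}}$, and
$$Z(h^1)\le Z(h^0). \tag{15}$$

*Step 5) The dense count is large.* We use Finner's inequality [15] in the following form. If $y_1,\dots,y_m$ are independent, each index lies in exactly $\Delta$ of the sets $D$, and $f_D\ge0$, then
$$\mathbb E\prod_Df_D(y_D)\le\prod_D\big(\mathbb Ef_D(y_D)^\Delta\big)^{1/\Delta}.$$
The tail estimate that we derive from it is of the kind proved in [16].

Let $y$ be uniform in $\Sigma^m$, and let $\gamma$ be open. Let $V$ count the subspaces with $y_D\notin G_{D,\gamma}$, and let $p_D$ be the probability of that event. The average of the $p_D$ is at most $3\delta<1/256$. Finner's inequality and the inequality of arithmetic and geometric means give
$$\mathbb E\,256^{V/\Delta}\le\prod_D(1+255p_D)^{1/\Delta}\le2^{M/\Delta}=2^{m/\rho}.$$
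Hence $V>M/2$ with probability at most $2^{m/\rho}16^{-m/\rho}=\varepsilon$. In that event we call $\gamma$ *deficient* for $y$.

With probability at least $1/2$, at most $2\varepsilon R$ open colors are deficient. The probability that $y$ matches a member of $B$ is at most $|B|/n\le1/4$. So at least a quarter of all $y$ avoid $B$ and have at most $2\varepsilon R$ deficient colors.

For such a $y$, every other open color $\gamma$ has at least $R$ subspaces with $y_D\in G_{D,\gamma}$. There are only $R$ colors, so these colors can be paired greedily with distinct subspaces. If $R_o$ is the number of open colors, this pairing alone shows that
$$Z(h^1)\ge\tfrac14\lambda^{R_o-2\varepsilon R}\nu^R. \tag{16}$$

*Step 6) Conclusion.* Apply (10) with $h=h^0$. By (6), the patterns violating (b) carry at most a fraction
$$|Y|\binom m{\rho+1}\kappa^{\rho+1}\le\frac12$$
of $Z(h^0)$. Patterns violating (a) contribute nothing.

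Let $r$ be the largest number of open colors seen by a pattern satisfying (a) and (b). For such a pattern, each subspace offers at most one color. So at most $2^M$ pairings contribute to (8), and each contributes at most $\lambda^r$. Therefore $Z(h^0)\le2e\,2^M\lambda^r$. Together with (15) and (16), this gives
$$\lambda^{R_o-2\varepsilon R-r}\le8e\,2^M\nu^{-R}\le(88/\nu)^R=\lambda^{\tau R}.$$
Thus $r\ge R_o-(\tau+2\varepsilon)R$. This proves Lemma 4.1.

The next lemma supplies the factor $2^\rho$. It postpones the choice of an exact position for the optimal cover. Postponed choices also drive the lower bounds of [17] and [13], and the latter paper uses perturbed lattice points as we do.

**Lemma 4.2:** Let $\mathcal A$ be a stable learner for analog inputs, and let $t_0\ge1$ be an integer. There is a stable learner $\mathcal A'$ for categorical inputs with the following property. To every categorical stream of length at most $t_0$ there corresponds an analog stream, consisting of one group of inputs for each categorical input, such that

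a) $\mathcal A$ uses at least as many categories as $\mathcal A'$;

b) each group is covered by two projected clusters;

c) for any box of side $L=2\rho+1$, the groups of all inputs that match a template of the box are together covered by at most $4L^\rho/2^\rho$ projected clusters.

*Proof:* Rescale so that $\sigma=1/2$. The learner $\mathcal A'$ simulates $\mathcal A$ and maintains an open cube $\Theta$, initially $(0,1)^m$.

On receiving $v\in\mathbb Z^m$, let $s_i=1$ if $v_i$ is even and $s_i=-1$ if $v_i$ is odd. Let $\theta^0$ be the center of $\Theta$. Choose equally spaced numbers $u_0<\dots<u_{t_0}$ such that all the points $\theta^0+u_js$ lie in $\Theta$, and present to $\mathcal A$ the group
$$v+\theta^0+u_js,\qquad j=0,\dots,t_0 .$$
If two members, with indices $j<j'$, receive the same category, give $v$ the label of that category. Otherwise give $v$ a label that is never used again, and put $j=0$. In either case replace $\Theta$ with its subcube
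$$\{\theta:\ u_j<s_i(\theta_i-\theta_i^0)<u_{j+1}\text{ for all }i\}.$$

If the second case ever occurs, $\mathcal A$ has more than $t_0$ categories. If it does not, every label of $\mathcal A'$ is a category of $\mathcal A$. This gives (a).

At any time, take $\theta\in\Theta$. If $v$ was given the label of a category of $\mathcal A$, then in every dimension $i$ that category has members strictly on both sides of $v_i+\theta_i$. If $v'$ has the same label and $v_i'\ne v_i$, the category therefore has width greater than 1 in dimension $i$. By (H3) for $\mathcal A$, all inputs with one label agree on some subspace. Hence $\mathcal A'$ is stable.

Each member of the group of $v$ has the form $\theta+v+d$, where all $|d_i|<1$ and the numbers $s_id_i$ have a common sign. If the sign is positive, $v$ and $v+d$ lie in a common cube $\prod_i[2a_i,2a_i+1]$ with integers $a_i$. If it is negative, they lie in a common cube $\prod_i[2a_i-1,2a_i]$. Exactly one cube of each kind contains $v$, and this gives (b).

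A run of odd length $L$ meets $(L+1)/2$ intervals of each kind. Projecting the cubes onto the subspace of the box, we cover the groups in (c) by
$$2\Big(\frac{L+1}2\Big)^\rho\le\frac{4L^\rho}{2^\rho}$$
projected clusters. This proves Lemma 4.2.

*Proof of Theorem 3.2:*

*Step 1) We prove (i).* For categorical inputs, keep a list as in Lemma 3.1, but at each mismatch append all $M$ templates matched by the input. Every mismatch adds a new template of an optimal cover. Hence at most $Mk$ categories are used.

For analog inputs, replace each entry $x_i$ with the symbol $\lfloor x_i/(2\sigma)\rfloor$. Inputs whose symbols match one template satisfy (1) for a suitable center. An analog projected cluster produces at most two symbols in each of its $\rho$ dimensions, so the categorical optimum is at most $2^\rho k$. This gives the first bound in (3). The second follows from Lemma 3.1 with $Ak$ in place of $k$, since then $T\le2\ell Ak$ and $\ln2T=O(\ell+\log k)$.

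*Step 2) We reduce the lower bounds to categorical learners.* Take $L=1$ for categorical inputs and $L=2\rho+1$ for analog inputs. We shall construct streams for an arbitrary categorical learner, with a bound on their length that does not depend on the learner. We cover each stream by boxes and single inputs, at the prices
$$4L^\rho/A\ \text{ for a box},\qquad 2\ \text{ for a single input}. \tag{17}$$
In the categorical case the total price bounds the optimum. In the analog case we apply the construction to $\mathcal A'$, and by Lemma 4.2 the total price bounds the optimum of the corresponding analog stream.

To *present* a partial pattern means to fill its blanks with negative integers never used before and give it to the learner.

*Step 3) We prove (ii).* Apply Lemma 4.1 with $\tau=\varepsilon$ and any admissible $q$. We present $t=\lfloor2^{-24}n\rfloor$ inputs. At each moment, let $Y$ be the set of earlier partial patterns. Let $B$ be the set of templates matched by two inputs in the same category. The next input is the pattern given by the lemma.

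We check by induction that the lemma applies. By (b), two inputs agree in at most $\rho$ dimensions. A category with two members therefore determines exactly one template. This template has entries in $\Sigma$ and belongs to $B$. By (a) and (H3), the category receives no third member. Thus $|B|\le t/2\le2^{-25}n$ and $|Y|\le n$ throughout. The learner ends with at least $t/2\ge2^{-26}n$ categories.

At least $3R/4$ colors are open at the end. Since $B$ only grows, they were open at every step. By (c), each input fails to see at most $3\varepsilon R$ of them, which is a fraction at most $4\varepsilon\le2^{-m/\rho}$.

Choose $g=\lceil(\rho/m)\log W\rceil$ of these colors independently and uniformly. The expected number of inputs that see none of them is at most $t\,2^{-gm/\rho}\le n/W$. Fix a choice attaining this bound. Take all boxes of the chosen colors, and cover the remaining inputs singly. The price is at most
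$$g\cdot\frac{2q^\rho}R\cdot\frac{4L^\rho}A+\frac{2n}W\le\frac{(16g+2)\,n}{W}=:k(q).$$

Let $k$ be at least the value of $k(q)$ for the smallest admissible $q$, and take the largest $q$ with $k(q)\le k$. Since $q\ge\rho$, we have $k<k(q+1)\le e\,k(q)$. Therefore
$$N(k)\ge2^{-26}n\ge\frac{2^{-26}\,Wk}{e\,(16g+2)}.$$
This proves (ii).

*Step 4) We construct streams with fewer clusters.* Fix $m'$ with $\rho\le m'\le m$, and choose $\beta=\lfloor m/m'\rfloor$ disjoint *blocks* of $m'$ dimensions. Put
$$M'=\binom{m'}\rho,\qquad \Delta'=\binom{m'-1}{\rho-1},\qquad K=\beta M'.$$
Then
$$\frac{m\Delta'}{2\rho}\le K\le M. \tag{18}$$

Apply Lemma 4.1 in dimension $m'$, with $\tau=1/8$, $q=\lceil2^{8C_0\rho\Delta'\ell}\rceil$ and $Y=\emptyset$. Since $\varepsilon\le1/8$ in every dimension, the pattern it provides sees at least $(3/4-3/8)\lceil M'/2\rceil\ge M'/6$ colors.

Let $Q\ge nm$ be an integer. In every block use $Q$ disjoint *copies* $\Sigma+jqL$, $0\le j<Q$, of the alphabet, each with a copy of the coloring. Dimensions outside the blocks are always blank. Put
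$$N^*=2^{-28}n\beta Q .$$

We present inputs until the learner has more than $N^*$ categories. Before each input, choose for each category one template matched by all its members, and call it the *key* of the category.

Pick one copy in each block, independently and uniformly. Call a block *crowded* if more than $2^{-25}n$ keys lie inside the block and have all their entries in the chosen copy. The expected number of crowded blocks is at most
$$\frac{N^*/Q}{2^{-25}n}=\frac\beta8 .$$
So more than half the blocks are crowded with probability at most $1/4$. A key meeting two or more blocks has all its entries in the chosen copies with probability at most $Q^{-2}$, and $N^*Q^{-2}\le1/4$. We can therefore choose the copies so that at most half the blocks are crowded and no key meeting several blocks can be matched.

Leave the crowded blocks blank. In each of the others, apply Lemma 4.1 with $B$ the set of keys in that block and copy. Present the resulting pattern. It matches no key, and it matches templates in at least $K/12$ colored boxes.

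Since the input matches no key, adding it to an old category strictly reduces the set of dimensions in which all members agree. A category thus has at most $m$ members. After at most $mN^*+1\le2mN^*$ inputs, the learner has more than $N^*$ categories.

There are at most $2\beta Qq^\rho$ colored boxes, and their total price is at most $2^{31}N^*/A$. Select each independently with probability
$$\xi=\min\{1,\ 12\ln(mW)/K\}.$$
An input is left uncovered with probability at most $1/(mW)$. Cover the remaining inputs singly. Since $W\ge AK$, some selection gives a total price of at most
$$\frac{2^{31}\xi N^*}A+\frac{4N^*}W\le\frac{C_2\,\ell N^*}{AK}=:k'(Q).$$

The quantity $k'(Q)$ is proportional to $Q$. Also $\log n=O(\rho^2\Delta'\ell)$, so $\log k'(nm)\le C_1\Delta'\ell^3$. If $\log k\ge C_1\Delta'\ell^3$, take the largest $Q$ with $k'(Q)\le k$. Then $Q\ge nm$ and $k\le2k'(Q)$. We conclude that
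$$N(k)\ge\frac{AKk}{2C_2\ell}\qquad\text{whenever }\log k\ge C_1\Delta'\ell^3. \tag{19}$$

*Step 5) We prove (iii).* Let $\log k\ge C_1\ell^3$. The condition in (19) holds for $m'=\rho$, where $\Delta'=1$. Take the largest $m'\le m$ for which it holds.

If $m'=m$, then $K=M$. Otherwise the condition fails for $m'+1$. Increasing $m'$ by one multiplies $\Delta'$ by $m'/(m'-\rho+1)\le\rho$, so $\Delta'>\log k/(C_1\rho\ell^3)$. By (18),
$$K\ge\frac{m\log k}{2C_1\rho^2\ell^3}\ge\frac{m\log k}{2C_1\ell^5}.$$
In both cases (19) gives (5). This completes the proof of Theorem 3.2.

## V. Discussions

By Theorem 3.2, the number of categories can be bounded in terms of $k$, $m$ and $\rho$, however long the stream is. The PART algorithm does not have this property, even though its dimension sets only shrink.

**Proposition 5.1:** Let $\rho<m$ and $t\ge1$. There is an analog stream of $2t$ inputs, with optimum at most 2, on which one pass of the PART algorithm [7, Appendix A] commits $t$ nodes. This holds for every learning rate, provided the clustering layer has at least $t$ nodes.

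*Proof:* For $j=1,\dots,t$, let $a^j$ have its first $\rho$ entries equal to 0 and its other entries equal to $3\sigma j$. Let $b^j$ be obtained from $a^j$ by changing the first entry to $3\sigma$. The $a^j$ form one projected cluster and the $b^j$ another. Present $a^1,b^1,a^2,b^2,\dots$ in this order.

Suppose that, when $a^j$ arrives, there are $j-1$ committed nodes, and that node $i$ has active dimensions $\{2,\dots,m\}$ and agrees there with $a^i$. Each such node matches $a^j$ and $b^j$ in only $\rho-1$ dimensions, so it fails the vigilance test for both. Thus $a^j$ commits a new node. The input $b^j$ matches that node in $m-1\ge\rho$ dimensions and is accepted. The node loses dimension 1, and its top-down weights on the other dimensions do not change. The proposition follows by induction.

Here PART commits each node to the first coincidence it meets and keeps no record of the alternatives. The learner of Lemma 3.1 does keep such a record: every mismatch strengthens all the templates that would have prevented it. This suggests that a projective network should learn from its failed searches as well as from its resonances. That learner is not a practical algorithm as it stands, since its selection step is an exhaustive search over a space exponential in $m$.

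Our lower bounds concern worst-case streams whose range of values grows with $k$. They say nothing against the good behavior of PART on the synthetic data of [6], [7], or against procedures that reassign stored inputs. Since the constructions use only the learner's past assignments, they apply also to a randomized learner whose environment can observe those assignments. We do not know whether they hold for a randomized learner on a stream fixed in advance.

Three further questions remain. The first is whether the denominator in (4) can be removed when $\rho^2\log m$ is much larger than $m$. The second is the behavior of $N(k)$ below the range of Theorem 3.2(iii). The third is how much is gained when the true clusters have many more than $\rho$ dimensions, as they do in the simulations of [7]. Our upper bounds cover that situation, but our lower bounds do not.
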